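# The Tempered Hilbert Simplex Distance and Its Cubic Advantage in Embedding Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The tempered Hilbert distance deforms the Hilbert simplex distance by a temperature $t$, and experiments suggest that values $t\neq1$ give better embeddings. We determine how many dimensions this deformation can save. For $t<1$, an $n$-point metric that embeds with bounded distortion in the tempered co-simplex with $d$ coordinates also embeds, with almost the same distortion, in the ordinary simplex with $O(d^2\min\{d,\log n\})$ coordinates. We construct graph metrics that attain this bound for all $n\ge d^3$. Their tempered embeddings are nearly isometric, and the lower bound holds at every fixed distortion below $3/2$. The largest possible gap for $t<1$ is therefore cubic. For $t>1$, we show that $O(d^2+\log n)$ ordinary coordinates suffice, which also settles the order of the gap when the temperature is chosen freely.

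## 1 Introduction

Tempered Exponential Measures (TEMs) extend exponential families by normalizing a power of the density (Amid et al., 2023a). Discrete TEMs form a co-simplex, on which Amid et al. (2023b) defined a tempered version of the Hilbert distance. At temperature $t=1$, this is the Hilbert simplex geometry, which is isometric to a normed space (de la Harpe, 1993) and was proposed for graph embeddings by Nielsen and Sun (2023). Amid et al. (2023b) found experimentally that other temperatures can lower the embedding loss in a given dimension. Since the tempered distance is an increasing function of the ordinary one, it is natural to ask how large the improvement can be.

In this paper, we answer this question for embeddings of low distortion. Suppose that an $n$-point metric fits in $d$ coordinates at a temperature $t<1$. We show that the number of coordinates it needs at $t=1$ is, in the worst case,
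$$
\Theta\big(d^2\min\{d,\log n\}\big).
$$
The saving has two sources. Tempering turns the sum of two Funk distances into a product, which lets each of about $d^2$ pairs of coordinates do the work of a separate coordinate. In addition, one tempered coordinate can serve many length scales at once. Our examples use both effects, and our upper bound shows that no larger saving is possible.

We know of no earlier bound of this kind for the tempered distance. Worst-case dimension bounds over all $n$-point metrics are known for normed spaces (Matoušek, 1996) and for order-preserving embeddings (Bilu and Linial, 2005), but they do not compare two geometries on the same input. The closest such comparison concerns doubling metrics. Their snowflakes embed nearly isometrically in $\ell_\infty$ with a bounded number of coordinates (Har-Peled and Mendel, 2006). The metrics themselves embed with $O(\log n)$ coordinates (Neiman, 2016), and Laakso graphs need that many.

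Several of our tools come from this literature. We use the graphs of Laakso (2002) and Lang and Plaut (2001), with the Euclidean potential argument as it appears in Gupta et al. (2003) and Bartal et al. (2013). Sharing a coordinate among well-separated pairs or well-separated scales is also a standard device; see Neiman (2016). The main new ingredient is a gadget that raises the potential by order $q^2$ at every scale, while all of its copies together cost only $O(q)$ tempered coordinates.

## 2 Embedding Dimension in the Co-simplex

### 2.1 A Primer on the $t$-Hilbert Distance

**Definitions.** For $t<2$, let $\log_t x=(x^{1-t}-1)/(1-t)$, with $\log_1=\log$. The open co-simplex and its $t$-Hilbert distance are
$$
\tilde\Delta_t^d=\Big\{\tilde p\in(0,\infty)^d:\sum_i\tilde p_i^{\,2-t}=1\Big\},\qquad
\rho_{t\text{-HG}}(\tilde p,\tilde p')=\log_t\frac{\max_i\tilde p_i/\tilde p'_i}{\min_i\tilde p_i/\tilde p'_i}.
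$$
Throughout, $\|v\|=\max_iv_i-\min_iv_i$ denotes the variation semi-norm, which is a norm on $\mathbb R^d/\mathbb R\mathbf 1$.

**Logarithmic coordinates.** The map $\tilde p\mapsto\log\tilde p$ is a bijection from $\tilde\Delta_t^d$ to $\mathbb R^d/\mathbb R\mathbf 1$, and it is an isometry when $t=1$. For $t\ne1$, we set $v=|1-t|\log\tilde p$ and obtain
$$
|1-t|\,\rho_{t\text{-HG}}(\tilde p,\tilde p')=
\begin{cases}
h(\|v-v'\|),& t<1,\quad h(u)=e^u-1,\\
\bar h(\|v-v'\|),& t>1,\quad \bar h(u)=1-e^{-u}.
\end{cases}\tag{1}
$$

### 2.2 Distortion and Dimension

**Definition 1.** Let $(X,D)$ be a finite metric space and $\alpha\ge1$. We write $\dim_t(X,\alpha)$ for the least $d\ge2$ such that some points $\tilde p_x\in\tilde\Delta_t^d$ and some $\lambda>0$ satisfy
$$
D(x,y)/\alpha\le\lambda\,\rho_{t\text{-HG}}(\tilde p_x,\tilde p_y)\le D(x,y)\qquad(x,y\in X).
$$

By (1), this number depends on $t$ only through the sign of $1-t$. We say that a function $g:X\to\mathbb R$ *separates* $x$ and $y$ by $s$ if $|g(x)-g(y)|\ge s$. The letter $C$ denotes absolute constants.

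We use two standard facts. First, $w\mapsto\frac12(w,-w)$ embeds $\ell_\infty^N$ isometrically in $(\mathbb R^{2N},\|\cdot\|)$. Hence $\dim_1(X,\beta)\le2N$ whenever there are $N$ $1$-Lipschitz functions such that each pair $x,y$ is separated by $D(x,y)/\beta$ by one of them. Second, the *volume bound* says that a ball of radius $R$ in a normed space of dimension at most $d$ contains at most $(1+2R/\sigma)^d$ points at mutual distances at least $\sigma$.

## 3 Dimension Saved by Tempering

We state the results in this section. Theorem 2 is proved in Appendix A, and all other statements are proved in Appendix B.

### 3.1 From Tempered to Ordinary Coordinates

For $t<1$, the function $h$ is convex. Each of its tangent lines turns a tempered coordinate into a Lipschitz function, through the extension formula of McShane (1934).

**Lemma 1.** Suppose that $f:X\to\mathbb R$ satisfies $h(f(y)-f(x))\le D(x,y)$ for all $x,y$. For $s\ge1$, let $f_s(y)=\min_x\{sf(x)+D(x,y)\}$. Then $f_s$ is $1$-Lipschitz, and
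$$
f_s(y)-f_s(x)\ge s-1+s\big(f(y)-f(x)-\log s\big).
$$

One slope $s$ handles one length scale. The next lemma combines scales that are far apart. Its hypothesis involves only a local packing number, which is why the final bound can be independent of $n$.

**Lemma 2.** Let $A\ge1$, $0<\eta\le1$, and let $M$ be a positive integer. Let $s_1,s_2,\dots$ be a finite positive sequence with $s_{j+1}\ge4AM\eta^{-2}s_j$. Assume that, for each $j$, no ball of radius $4As_j$ in $X$ contains more than $M$ points whose mutual distances exceed $\eta s_j/M$. Given $1$-Lipschitz functions $g_j$, there are two $(1+\eta)$-Lipschitz functions $G^0,G^1$ such that, for every $j$,
$$
\max_{i\in\{0,1\}}|G^i(x)-G^i(y)|\ge|g_j(x)-g_j(y)|-3\eta s_j\qquad\text{whenever }D(x,y)\le As_j.
$$

**Theorem 1.** Let $2\le|X|\le n$, $\dim_t(X,\alpha)\le d$, and $0<\varepsilon\le1$.

(i) If $t<1$, then $\dim_1(X,(1+\varepsilon)\alpha)\le C\varepsilon^{-1}d^2\big(\min\{d,\log n\}+\log(2\alpha/\varepsilon)\big)$.

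(ii) If $t>1$, then $\dim_1(X,(1+\varepsilon)\alpha)\le C\big(\varepsilon^{-2}\log(2/\varepsilon)\,d^2+\log n\big)$.

### 3.2 Products of Funk Kernels

To build tempered embeddings, we prescribe the Funk distance $\max_a(v_a(x)-v_a(y))$ separately in the two directions.

**Definition 2.** A *block* on $X$ consists of disjoint sets $U,V\subseteq X$ and a weight $\phi:U\cup V\to(0,\infty)$. Its *kernel* equals $\phi(x)\phi(y)$ on $U\times V$ and zero elsewhere. The block is *constant with value* $\kappa$ if $\phi\equiv\sqrt\kappa$. The kernel of a family of blocks is the pointwise maximum of their kernels.

**Lemma 3.** Suppose that the kernel $K$ of $d$ blocks is positive on all ordered pairs of distinct points. Let $L\ge3\max|\log\phi|$, where the maximum runs over all weights. Then there is $v:X\to\mathbb R^d$ with
$$
h(\|v(x)-v(y)\|)=e^{4L}K(x,y)K(y,x)-1\qquad(x\ne y).
$$

For $q\ge2$, the *crown* $\mathrm{Cr}_q$ has two *sides*, $\{x_\mu\}$ and $\{y_\mu\}$, indexed by $\mu=(\mu_1,\mu_2)\in[q]^2$. Its edges are the pairs $x_\mu y_\nu$ with $\mu\ne\nu$. In the graph metric, distinct vertices on one side are at distance $2$, and $D(x_\mu,y_\mu)=3$.

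**Lemma 4.** Let $0<c_1\le c_2\le c_3$. There are $7q+2$ constant blocks on $\mathrm{Cr}_q$, with values in $\{c_1/\sqrt{c_3},\sqrt{c_2},\sqrt{c_3}\}$, whose kernel satisfies $K(x,y)K(y,x)=c_{D(x,y)}$ for $x\neq y$.

At $t=1$, each of the $q^2$ pairs at distance $3$ needs coordinates of its own.

**Lemma 5.** Let $1\le\beta<3/2$, and let $w:\mathrm{Cr}_q\to\mathbb R^N$ satisfy $D(x,y)/\beta\le\|w(x)-w(y)\|\le D(x,y)$. Let $a_\mu$ and $b_\mu$ index a largest and a smallest entry of $w(x_\mu)-w(y_\mu)$. Then $\mu\mapsto a_\mu$ and $\mu\mapsto b_\mu$ are injective.

**Proposition 1.** For $t<1$ and $1\le\beta<3/2$, we have $\dim_t(\mathrm{Cr}_q,1)\le7q+2$ and $\dim_1(\mathrm{Cr}_q,\beta)\ge q^2$.

### 3.3 Crowned Laakso Graphs

We now place crowns at many scales. Let $\Gamma_0$ be a single *active* edge of length $1$. To obtain $\Gamma_{i+1}$ from $\Gamma_i$, apply two steps to every active edge $oo'$.

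1. Replace the edge by four new vertices $p,p',z,z'$ and six active edges $op,\ pz,\ pz',\ zp',\ z'p',\ p'o'$, each of length $4^{-i-1}$.
2. Add a new copy of $\mathrm{Cr}_q$. Join every $x_\mu$ to $z$ and every $y_\mu$ to $z'$. All edges added in this step are inactive and have length $r=4^{-i}/2$.

Let $X_{q,k}$ be the vertex set of $\Gamma_k$ with the shortest-path metric. Its size is $2+(4+2q^2)(6^k-1)/5\le q^26^k$.

**Theorem 2.** Let $t<1$, $\alpha>1$, and $1\le\beta<3/2$. For all $q\ge2$ and $k\ge1$,
$$
\dim_t(X_{q,k},\alpha)\le Cq+C_\alpha k,\qquad
\dim_1(X_{q,k},\beta)\ge\frac14\Big(\frac3\beta-2\Big)^2q^2k,
$$
where $C_\alpha$ depends only on $\alpha$.

Taking $k=q$ gives the cubic gap.

### 3.4 Comparing Different Temperatures

**Theorem 3.** Fix $1<\alpha<\beta<3/2$. For $d\ge2$ and $n\ge d^3$, let
$$
N_t(d,n)=\max\big\{\dim_1(X,\beta):\ |X|\le n,\ \dim_t(X,\alpha)\le d\big\}.
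$$
With constants depending only on $\alpha$ and $\beta$,
$$
N_t(d,n)=\Theta\big(d^2\min\{d,\log n\}\big)\quad\text{for every }t<1,
$$
and
$$
\max_{t<2}N_t(d,n)=\Theta\big(d^2\min\{d,\log n\}+\log n\big).
$$

Some upper limit on $\beta$ is necessary in this statement. When $n$ is polynomial in $d$, the exponent of $d$ tends to one as the permitted distortion grows.

**Theorem 4.** Let $t<1$, $2\le|X|\le n$, and $\dim_t(X,\alpha)\le d$. For every integer $m\ge1$,
$$
\dim_1(X,C\alpha^2m^2)\le C\,d^{1+1/m}\log^3(2\alpha mn).
$$

## 4 Conclusion

At low distortion, a temperature below one can reduce the embedding dimension to the order of its cube root, and no further (Theorem 3). For metrics of polynomial size, the largest reduction is from order $d^2\log d$ to $d$. A quadratic reduction already occurs for exact embeddings of unweighted graphs of diameter three (Proposition 1). These results concern worst-case distortion and do not predict the average loss on a particular dataset.

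Two questions remain open. For $t>1$, we do not know whether the term $d^2$ in Theorem 1(ii) is needed. For $t<1$, we do not know whether the cubic gap persists beyond distortion $3/2$.

## Appendix A. The Two Dimensions of a Crowned Laakso Graph

This appendix proves Theorem 2. Write $X=X_{q,k}$.

### A.1 Distances

Each active edge is replaced by a network with the same distance between its endpoints. Distances between existing vertices therefore never change, and we use $D$ for the metric of every $\Gamma_i$, including $i>k$. We record two properties.

**(P1)** The active edges of $\Gamma_i$ have length $4^{-i}$ and form a graph of maximum degree at most three whose path metric is $D$. Indeed, $D(z,z')=r$, while a path from $z$ to $z'$ through their crown has length at least $3r$.

**(P2)** A crown with edge length $r$ carries $r$ times the metric of $\mathrm{Cr}_q$. Each of its vertices is at distance at least $r$ from every other vertex. The distance from a crown vertex to a fixed vertex outside the crown depends only on its side.

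To check (P2), note that all edges at crown vertices have length $r$, and that the neighborhoods of $x_\mu$ and $y_\mu$ are at distance $r$ from each other. Permuting the indices of one crown is an automorphism that fixes all other vertices.

### A.2 Lower Bound at $t=1$

Let $w:X\to\mathbb R^N$ satisfy $D(x,y)/\beta\le\|w(x)-w(y)\|\le D(x,y)$. Subtract a multiple of $\mathbf 1$ from each $w(x)$ so that its entries sum to zero. Put $\delta=3/\beta-2>0$. For an active edge $oo'$, define
$$
E(oo')=\frac{\|w(o)-w(o')\|_2^2}{D(o,o')^2}.
$$
Every zero-sum vector $e\in\mathbb R^N$ has $\|e\|_2^2\le N\|e\|^2/4$. Hence $0\le E\le N/4$.

Consider the replacement of an active edge $oo'$ of length $2r$, and let $\zeta=w(z)-w(z')$. For each index $\mu$ of the attached crown, the vector $e^\mu=w(x_\mu)-w(y_\mu)$ satisfies $\|e^\mu\|\ge3r/\beta$ and $\|e^\mu-\zeta\|\le2r$. With $a_\mu,b_\mu$ as in Lemma 5, this gives $\zeta_{a_\mu}-\zeta_{b_\mu}\ge\delta r$. Both index maps are injective, so
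$$
q^2\delta^2r^2\le\sum_\mu2\big(\zeta_{a_\mu}^2+\zeta_{b_\mu}^2\big)\le4\|\zeta\|_2^2.
$$

Let $E'$ be the largest value of $E$ on the six new active edges. Each side of the quadrilateral $w(o),w(z),w(o'),w(z')$ has Euclidean length at most $r\sqrt{E'}$. The squared diagonals of a Euclidean quadrilateral sum to at most the sum of its squared sides. Thus
$$
4r^2E(oo')+\|\zeta\|_2^2\le4r^2E',
\qquad\text{and so}\qquad
E'\ge E(oo')+\frac{q^2\delta^2}{16}.
$$
Following a maximizing edge for $k$ steps gives $kq^2\delta^2/16\le N/4$. ∎

### A.3 Upper Bound for $t<1$

Choose $\Lambda\ge12$ with $1-6/\Lambda>1/\alpha$. We first construct many constant blocks whose kernel satisfies, for all $x\ne y$,
$$
(1-6/\Lambda)D(x,y)\le K(x,y)K(y,x)\le D(x,y),\qquad K(x,y)\ge\sqrt{D(x,y)/3}.\tag{2}
$$
We then merge them into few blocks without changing $K$.

**Crown blocks.** On each crown, use Lemma 4 with $(c_1,c_2,c_3)=(r,2r,3r)$. For pairs in that crown, $K(x,y)K(y,x)=D(x,y)$. All values are at most $\sqrt{3r}$, so $K(x,y)\ge D(x,y)/\sqrt{3r}\ge\sqrt{D(x,y)/3}$.

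**Cells.** For each $i\ge0$, we cover $X$ by two kinds of *cells of level $i$*.

- An active edge of $\Gamma_i$ gives an *edge cell*. It consists of the points of $X$ that are endpoints of the edge or are created from it in later steps. Its *anchor* is one of the two endpoints.
- A crown present in both $\Gamma_i$ and $\Gamma_k$ gives two *side cells*, namely its sides. Their anchors are $z$ and $z'$.

A vertex anchors at most four cells of a given level. In an edge cell, every vertex outside the crowns lies on a shortest path between the two endpoints, and every crown vertex is within $4^{-i}/2$ of such a vertex. So the cell lies within $\frac32\,4^{-i}$ of its anchor and has diameter at most $3\cdot4^{-i}$.

**Cell blocks.** Let $(x,y)$ be an ordered pair of distinct points that are not in a common crown. Since $4^{-k}\le D(x,y)\le3$, there is an integer $0\le i\le k+1+\log_4\Lambda$ with
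$$
\Lambda4^{-i}\le D(x,y)<4\Lambda4^{-i}.
$$
Choose cells $U\ni x$ and $V\ni y$ of level $i$. If one of them is a side cell, the other is disjoint from that crown. By (P2) and the diameter bound for edge cells,
$$
D(U,V)\ge D(x,y)-6\cdot4^{-i}\ge(1-6/\Lambda)D(x,y)>0.
$$
Add the constant block on $(U,V)$ with value $\sqrt{D(U,V)}$, keeping one copy for each triple $(i,U,V)$.

The kernel of this block is at most $\sqrt D$ everywhere. It also vanishes on pairs in a common crown. Indeed, a crown of $\Gamma_i$ meets only its own two side cells, and a later crown meets only one cell. The crown blocks and cell blocks together therefore satisfy (2).

**Merging.** Say that two constant blocks with values $\kappa,\kappa'$ *conflict* if their supports $U\cup V$ and $U'\cup V'$ are at distance less than $3\kappa\kappa'$. Pairwise non-conflicting blocks have disjoint supports. We merge them by taking the union of the sets $U$, the union of the sets $V$, and the existing weights. The only new kernel entries are cross terms, and these satisfy
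$$
\sqrt{\kappa\kappa'}\le\sqrt{D(x,y)/3}\le K(x,y).
$$
Hence merging leaves $K$ unchanged.

Consider the cell blocks of level $i$. A side cell used in one of them has $r\le D(x,y)<4\Lambda4^{-i}$ by (P2). So every cell in use lies within $4\Lambda4^{-i}$ of its anchor, and the two anchors of a block are within $12\Lambda4^{-i}$ of each other. Conflicting blocks of this level have supports within $12\Lambda4^{-i}$, so all four of their anchors are within $44\Lambda4^{-i}$ of one another. By (P1), the number of blocks of this level that conflict with a given one is bounded in terms of $\Lambda$. Greedy coloring and merging leave at most $C_\alpha k$ blocks over all levels.

Blocks of two distinct crowns with edge lengths $r\ge r'$ can conflict only if the crowns are at distance less than $9\sqrt{rr'}$. Call such crowns *close*. Distinct crowns are at least $r$ apart, so they are not close when $r/r'\ge4^4$. If $r=r'$, close crowns have their vertices $z$ within $13r$ of each other. By (P1), a crown is therefore close to $O(1)$ crowns of its own size.

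Split the crowns by their creation step modulo four, and color greedily within each step. This gives $O(1)$ classes, none of which contains two close crowns. In each class, merge the $j$-th blocks of all its crowns, for $j=1,\dots,7q+2$. This leaves at most $Cq$ blocks, regardless of $k$.

Finally, apply Lemma 3 to the $Cq+C_\alpha k$ merged blocks. By (2), for sufficiently large $L$,
$$
D(x,y)/\alpha\le e^{-4L}h(\|v(x)-v(y)\|)\le D(x,y).\qquad∎
$$

## Appendix B. Proofs

When $\dim_t(X,\alpha)\le d$ and $t\neq1$, we rescale $D$ and fix $v:X\to\mathbb R^d$ such that $D/\alpha\le\rho\le D$. Here $\rho(x,y)$ is $h(\|v(x)-v(y)\|)$ for $t<1$ and $\bar h(\|v(x)-v(y)\|)$ for $t>1$. For $t<1$, every function $v_a-v_b$ then satisfies the hypothesis of Lemma 1.

**Proof of Lemma 1.** A minimum of $1$-Lipschitz functions is $1$-Lipschitz. Let $T(u)=s-1+s(u-\log s)$ be the tangent to $h$ at $\log s$, so that $T\le h$ on $\mathbb R$. For every $x'$,
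$$
sf(x')+D(x',y)\ge sf(x')+T(f(y)-f(x'))=sf(y)+T(0).
$$
Thus $f_s(y)\ge sf(y)+T(0)$. Subtracting $f_s(x)\le sf(x)$ gives the claim. ∎

**Proof of Lemma 2.** Put $R_j=2As_j$ and $\sigma_j=\eta s_j/M$.

*Folding.* For $i\in\{0,1\}$, let $\gamma_j^i=\operatorname{dist}(g_j+iR_j/2,\,2R_j\mathbb Z)$. This function is $1$-Lipschitz and takes values in $[0,R_j]$. If $D(x,y)\le As_j$, the open interval between $g_j(x)$ and $g_j(y)$ contains at most one multiple of $R_j/2$. So, for one choice of $i$,
$$
|\gamma_j^i(x)-\gamma_j^i(y)|=|g_j(x)-g_j(y)|.\tag{3}
$$

*Contracting short distances.* Give a step from $x$ to $y$ the cost $D(x,y)$ if this exceeds $\sigma_j$, and cost zero otherwise. Let $D_j(x,y)$ be the least cost of a chain from $x$ to $y$, and set
$$
\hat\gamma_j^i(y)=\min_x\{\gamma_j^i(x)+D_j(x,y)\}.
$$
This function is $1$-Lipschitz and takes equal values at points within distance $\sigma_j$. It also satisfies $0\le\hat\gamma_j^i\le\gamma_j^i$.

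For a given $y$, take a minimizing $x$ and a least-cost chain $y=y_0,\dots,y_\ell=x$ with $\ell$ minimal. Its cost is at most $R_j$, and non-consecutive points on it are more than $\sigma_j$ apart. If $\ell\ge2M$, the $M+1$ points $y_0,y_2,\dots,y_{2M}$ lie within $R_j+2M\sigma_j\le4As_j$ of $y$, contrary to the hypothesis. Hence $D(x,y)\le D_j(x,y)+2M\sigma_j$, and so
$$
\gamma_j^i-2\eta s_j\le\hat\gamma_j^i\le\gamma_j^i.\tag{4}
$$

*Summing.* Let $G^i=\sum_j\hat\gamma_j^i$. The growth of the sequence $s_j$ gives $\sum_{l<j}R_l\le\eta\sigma_j$ and $\sigma_{j+1}\ge As_j$.

For a pair $x,y$, take the largest $j$ with $\sigma_j<D(x,y)$; if there is none, $G^i(x)=G^i(y)$. Later terms agree at $x$ and $y$, term $j$ changes by at most $D(x,y)$, and earlier terms change by at most $\eta\sigma_j$ in total. Thus $G^i$ is $(1+\eta)$-Lipschitz.

Now take any $j$ with $D(x,y)\le As_j$. Again the later terms agree, and the earlier ones contribute at most $\eta\sigma_j\le\eta s_j$. Equations (3) and (4) give the lower bound. ∎

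**Proof of Theorem 1(i).** Set
$$
\eta=\frac{\varepsilon}{16},\quad M=\min\{n,5^d\},\quad Q=\frac{8\alpha^3M^2}{\eta^2},\quad J=\Big\lceil\frac{\log Q}{\eta}\Big\rceil,\quad s_j=e^{j\eta}.
$$
Fix $a<b$ and let $f=v_a-v_b$. Call a pair of distinct points $(x,y)$ *tight* if $u:=f(y)-f(x)$ equals $\|v(x)-v(y)\|$. Every pair is tight, in one of its two orders, for some $a<b$.

For a tight pair, write $u=j\eta+\xi$ with an integer $j\ge0$ and $0\le\xi<\eta$. Lemma 1 gives
$$
f_{s_j}(y)-f_{s_j}(x)\ge s_j-1+\xi\ge s_j-e^{-\xi}=e^{-\xi}\rho(x,y)\ge(1-\eta)\rho(x,y).
$$
Keep the $J$ functions $f_{s_j}$ with $j<J$. Split the finitely many relevant indices $j\ge J$ into residue classes modulo $J$, and apply Lemma 2 to each class with $A=2\alpha$.

The growth hypothesis holds because $e^{J\eta}\ge Q\ge4AM\eta^{-2}$. For the packing hypothesis, consider points in a ball of radius $8\alpha s_j$ with mutual distances above $\eta s_j/M$. Their images under $v$ are at least $\tau=\log(1+\eta s_j/(\alpha M))$ apart and lie in a ball of radius $\log(1+8\alpha s_j)$. This radius is at most $2\tau$ because $s_j\ge Q$. There are at most $5^d$ such points by the volume bound, and trivially at most $n$.

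A tight pair with $j\ge J$ has $s_j/2\le\rho(x,y)\le2s_j$, so $D(x,y)\le As_j$. It is therefore separated by $(1-7\eta)\rho(x,y)$. Over all $a<b$, we have used at most $3J\binom d2$ functions, each $(1+\eta)$-Lipschitz. The resulting distortion is at most $\alpha(1+\eta)/(1-7\eta)\le(1+\varepsilon)\alpha$. ∎

**Proof of Theorem 1(ii).** Let $\eta=1/\lceil10/\varepsilon\rceil$, $P=\lceil\log(1/\eta)\rceil$, and $H=4dP$. It suffices to find functions that are $1$-Lipschitz for $\rho$ and separate every pair by $(1-5\eta)\rho$. Since $\bar h$ is increasing and subadditive, $\bar h\circ g$ is $1$-Lipschitz for $\rho$ whenever $g\ge0$ is $1$-Lipschitz for $\|v(x)-v(y)\|$.

For $f=v_a-v_b$ and a positive integer $R$, let $\mathcal F(f,R)$ consist of the $2R/\eta^2$ functions
$$
\bar h\big(\operatorname{dist}(f-\theta,\,2R\mathbb Z)\big),\qquad\theta\in\eta^2\mathbb Z\bmod 2R.
$$
Suppose that $s=|f(x)-f(y)|$ lies in $[\eta,R]$. Choose $\theta$ between $f(x)$ and $f(y)$ and within $\eta^2$ of $f(x)$. The corresponding function separates the pair by $\bar h(s)-2\eta^2\ge(1-4\eta)\bar h(s)$.

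Normalize $v_d\equiv0$. For a pair $x,y$, write $u=\|v(x)-v(y)\|$ and $u'=\|v(x)-v(y)\|_\infty$, so that $u/2\le u'\le u$. There are four cases.

1. If $u\le\eta$, use $(1-\eta)\operatorname{dist}(v_a-v_b+i\eta,\,4\eta\mathbb Z)$ for $a<b$ and $i\in\{0,1\}$. These functions are $1$-Lipschitz for $\rho$, because $(1-\eta)\min\{s,2\eta\}\le\bar h(s)$ for $s\geq 0$. As in (3), one of them separates the pair by $(1-\eta)u\ge(1-\eta)\rho(x,y)$.

2. If $\eta<u\le2P$, use the families $\mathcal F(v_a-v_b,2P)$ for $a<b$.

3. If $u>2P$ and $u'\le H$, use $\mathcal F(v_a-v_d,H)$ for $a<d$. The separation is at least $(1-4\eta)\bar h(P)\ge1-5\eta$, which suffices because $\rho<1$.

4. If $u'>H$, take a uniformly shifted grid of half-open cubes of side $H$ in $\mathbb R^{d-1}$. Let $S$ contain each cube independently with probability $1/2$, and use $\bar h(\operatorname{dist}_\infty(v(\cdot),S))$. The points $v(x)$ and $v(y)$ lie in different cubes. With probability at least $1-2dP/H=1/2$, the point $v(y)$ is at distance at least $P$ from the boundary of its cube. So the pair is separated by $\bar h(P)\ge1-\eta$ with probability at least $1/8$. By a union bound, some choice of $\lceil16\log n\rceil$ such functions handles all these pairs.

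The total number of functions is $O(d^2P/\eta^2+\log n)$. ∎

**Proof of Lemma 3.** Each block gives one coordinate, equal to $L+\log\phi$ on $U$, to $-L-\log\phi$ on $V$, and to zero elsewhere. If $(x,y)\in U\times V$, its value at $x$ minus its value at $y$ is $2L+\log(\phi(x)\phi(y))\ge4L/3$. Otherwise this difference is at most $4L/3$. Since $K(x,y)>0$, we get
$$
\max_a\big(v_a(x)-v_a(y)\big)=2L+\log K(x,y).
$$
Add the same identity for $(y,x)$ and apply $h$. ∎

**Proof of Lemma 4.** Take the two blocks from one whole side to the other, with value $c_1/\sqrt{c_3}$. For each $i\in[q]$, add the following three blocks with value $\sqrt{c_3}$:
$$
\{x_\mu:\mu_1=i\}\times\{y_\nu:\nu_1=i\},\quad
\{x_\mu:\mu_2=i\}\times\{y_\nu:\nu_2\ne i\},\quad
\{y_\nu:\nu_2=i\}\times\{x_\mu:\mu_2=i\}.
$$
The larger value is assigned to $(x_\mu,y_\nu)$ exactly when $\mu_1=\nu_1$ or $\mu_2\ne\nu_2$. It is assigned to $(y_\nu,x_\mu)$ exactly when $\mu_2=\nu_2$. Both conditions hold if $\mu=\nu$, and exactly one holds otherwise. The products are $c_3$ and $c_1$, respectively.

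Within each side, for $l\in\{1,2\}$ and $i\in[q]$, add the block from $\{\mu_l=i\}$ to $\{\mu_l\ne i\}$ with value $\sqrt{c_2}$. These $4q$ blocks cover all remaining ordered pairs of distinct vertices. ∎

**Proof of Lemma 5.** Let $e^\mu=w(x_\mu)-w(y_\mu)$, so that $\|e^\mu\|\ge3/\beta>2$. For $\mu\ne\nu$,
$$
\|e^\mu+e^\nu\|\le\|w(x_\mu)-w(y_\nu)\|+\|w(x_\nu)-w(y_\mu)\|\le2.
$$
If $a_\mu=a_\nu$ or $b_\mu=b_\nu$, then $e^\nu_{a_\mu}\ge e^\nu_{b_\mu}$. Comparing entries $a_\mu$ and $b_\mu$ of the sum then gives $\|e^\mu+e^\nu\|\ge\|e^\mu\|>2$, a contradiction. ∎

**Proof of Proposition 1.** Lemma 5 gives the lower bound. For the upper bound, apply Lemma 4 with $c_i=i+e^{-8}$. All block values lie in $[1/2,2]$, so Lemma 3 applies with $L=2$. It gives $h(\|v(x)-v(y)\|)=e^8D(x,y)$. ∎

**Proof of Theorem 3.** The upper bounds follow from Theorem 1 with $\varepsilon=\beta/\alpha-1$, together with $N_1(d,n)\le d$.

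For $t<1$, take the constants $C,C_\alpha\ge1$ of Theorem 2 and set
$$
q=\Big\lfloor\frac d{2C}\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{\frac d{2C_\alpha},\ \frac{\log_6n}3\Big\}\Big\rfloor.
$$
Since $n\ge d^3$, we have $q\ge2$ and $k\ge1$ once $d$ exceeds a constant depending on $\alpha$. Then $|X_{q,k}|\le d^2n^{1/3}\le n$ and $\dim_t(X_{q,k},\alpha)\le d$, so Theorem 2 gives the lower bound. For bounded $d$, the lower bound is trivial.

For $t>1$, the distance $\bar h(\|v-v'\|)$ tends to $1$ as two points of $\mathbb R^2/\mathbb R\mathbf 1$ move apart. So the equilateral space $X$ on $n$ points has $\dim_t(X,\alpha)=2$. The volume bound gives $\dim_1(X,\beta)\ge\log n/\log(1+2\beta)$, which supplies the term $\log n$. ∎

**Proof of Theorem 4.** The functions $D(\cdot,x)$ give $\dim_1(X,1)\le2n$, so we may assume $d\le n$. Let $B=600\alpha^2m^2$. Fix $r>0$, and call a pair *far* if its distance is at least $Br$. We construct $2d+2$ random $1$-Lipschitz functions such that, for any far pair $x,y$, one of them separates the pair by $r/3$ with probability $\Omega(d^{-1/m}/\log d)$.

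For a *label* $\lambda=(a,b)\in[d]^2$, let $P_\lambda$ be the set of points $p$ that have a partner $p^+$ with
$$
r<D(p,p^+)\le2r,\qquad (v_a-v_b)(p^+)-(v_a-v_b)(p)=\|v(p^+)-v(p)\|.
$$
Discard labels with $P_\lambda$ empty. Call a point *isolated* if it lies in no $P_\lambda$, that is, if no distance from it lies in $(r,2r]$. Distances to the empty set are infinite.

*Isolated points.* On these points, $D\le r$ is an equivalence relation, and distinct classes are more than $2r$ apart. Let $I$ contain each class independently with probability $1/2$, and take the function $\min\{r,D(\cdot,I)\}$. If $x$ is isolated, at most one class comes within $r$ of $y$, and it is not the class of $x$. So the pair is separated by $r$ with probability at least $1/4$. From now on, assume that $x$ is not isolated.

*Points near a common label.* Put $s=1+17mr$. For $\lambda=(a,b)$, let $g_{\lambda,1},\dots,g_{\lambda,2d}$ be the functions $f_s$ of Lemma 1 for $f=v_c-v_b$ and $f=v_a-v_c$, with $c\in[d]$. We claim that one of them separates $x,y$ by $r$ if both points are within $6mr$ of $P_\lambda$.

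Choose $p_1,p_2\in P_\lambda$ within $6mr$ of $x,y$, respectively, and define $u_0$ by $h(u_0)=r/\alpha$. The increments of $v_a-v_b$ from $p_1$ to $p_2^+$ and from $p_2$ to $p_1^+$ sum to at least $2u_0$. By symmetry, assume that $e=v(p_2^+)-v(p_1)$ has $e_a-e_b\ge u_0$. Let $u=\|e\|$. Then $h(u)\ge(B-14m)r/\alpha\ge Br/(2\alpha)$, and
$$
\big(\max_ce_c-e_b\big)+\big(e_a-\min_ce_c\big)\ge u+u_0.
$$
So one of the $2d$ functions $f$ increases by at least $(u+u_0)/2$ from $p_1$ to $p_2^+$. By Cauchy–Schwarz,
$$
h\Big(\frac{u+u_0}2\Big)=\sqrt{(1+h(u))(1+h(u_0))}-1\ge\sqrt{h(u)h(u_0)}\ge17mr.
$$
The increment is thus at least $\log s$, and Lemma 1 gives $f_s(p_2^+)-f_s(p_1)\ge17mr$. Moving back to $x$ and $y$ loses at most $14mr$, which proves the claim.

*Selecting a label.* We use a sampling and ball-growing argument in the style of Matoušek (1996). Choose $\pi$ uniformly from $\{2^{-i}:1\le i\le\lceil\log_2(2d^2)\rceil\}$, and sample each label independently with probability $\pi$.

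Let $\mathcal C_j$ be the set of labels whose $P_\lambda$ comes within $3jr$ of $\{x,y\}$. Since $|\mathcal C_0|\ge1$ and $|\mathcal C_{2m}|\le d^2$, some $j<2m$ has $|\mathcal C_{j+1}|\le d^{1/m}|\mathcal C_j|$. One value of $\pi$ satisfies $1/4<\pi|\mathcal C_{j+1}|\le1/2$. Given this value, with probability at least $d^{-1/m}/8$, exactly one label $\lambda^*$ of $\mathcal C_{j+1}$ is sampled and it belongs to $\mathcal C_j$. Condition on this event, and assume by symmetry that $D(x,P_{\lambda^*})\le3jr$.

Our second function is the distance to the union of the sampled sets, taken as zero if no label is sampled. It separates the pair by $r$ when $D(y,P_{\lambda^*})\ge(3j+1)r$.

For the remaining $2d$ functions, let $S\subseteq\mathbb R$ contain each interval $[ir/3,(i+1)r/3)$ independently with probability $1/2$. With $\lambda,\lambda'$ ranging over sampled labels and an empty maximum read as zero, set
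$$
\psi_\lambda=\tfrac12\Big[D\Big(\cdot,\bigcup_{\lambda'\ne\lambda}P_{\lambda'}\Big)-D(\cdot,P_\lambda)\Big]_+,\qquad
F_l=\max_\lambda\min\big\{\psi_\lambda,\operatorname{dist}(g_{\lambda,l},S)\big\}.
$$
Each $F_l$ is $1$-Lipschitz, and at every point at most one $\psi_\lambda$ is positive. Suppose that $D(y,P_{\lambda^*})<(3j+1)r$. Then $\psi_{\lambda^*}\ge r$ at both $x$ and $y$, and the claim gives an $l$ for which $g_{\lambda^*,l}$ separates them by $r$. With probability $1/16$, the interval containing $g_{\lambda^*,l}(x)$ is in $S$, while the interval containing $g_{\lambda^*,l}(y)$ and its two neighbors are not. In that case $F_l(x)=0$ and $F_l(y)\ge r/3$.

*Combining scales.* By independent repetition and a union bound, for each $r$ there is a list of $O(d^{1+1/m}\log d\log n)$ functions that separates every far pair by $r/3$. Every pair satisfies $Br\le D(x,y)<2Br$ for some $r=2^i$ with $i\in\mathbb Z$.

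Take $A=2B$, $\eta=1/18$, and $M=n$. Split the relevant exponents $i$ into residue classes modulo $\lceil\log_2(4AM\eta^{-2})\rceil$. For each class and each position in the lists, apply Lemma 2 to the scales $r=2^i$ in that class. Every pair remains separated by $r/6\ge D(x,y)/(12B)$. The distortion is at most $13B$, and the number of functions is $O(d^{1+1/m}\log d\,\log n\,\log(Bn))$. ∎
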